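# Poisson Exchange Meets the Correlation Gap: Which Matroids Are as Easy as a Cardinality Constraint for Weakly Submodular Maximization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a cardinality constraint, the optimal approximation ratio for a monotone $\gamma$-weakly submodular function is $1-e^{-\gamma}$. Fu, Qiao, Tao, Wan and Zhang recently showed that their maximum-gain Poisson exchange algorithm, MGPE, attains this ratio on uniform matroids but can miss it on partition matroids. We ask which property of the matroid makes the difference, and find that it is the correlation gap.

If the rank function has correlation gap $1-\delta$, then MGPE achieves a ratio arbitrarily close to $1-e^{-\gamma\theta}$ with $\theta=1-\widetilde O((\delta/\gamma)^{1/3})$. Conversely, on the class of matroids generated by any integer polymatroid, no algorithm making subexponentially many queries beats $\theta=1-\delta(1-\gamma)/(1+\gamma)$, where $1-\delta$ is the worst correlation gap in the class. Such classes therefore approach the cardinality ratio exactly when their correlation gap approaches one. Large girth is not enough.

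For $c$-fold matroid unions we obtain sharper bounds. In particular, $c=\Theta(\log(1/\gamma))$ is necessary and sufficient for a constant fraction of $1-e^{-\gamma}$. Finally, we extend the positive results to online subset selection.

## 1 Introduction

Many selection tasks in learning and statistics ask for an independent set $S$ of a matroid that maximizes a monotone utility $f(S)$. For submodular $f$, the choice of matroid hardly matters: the ratio $1-1/e$ is optimal for cardinality constraints and attainable on every matroid (Calinescu et al., 2011). Objectives such as those of feature selection, however, are only *$\gamma$-weakly submodular* (Das and Kempe, 2018). This means that
$$\sum_{e\in B\setminus A}f(e\mid A)\ge\gamma\bigl(f(B)-f(A)\bigr)\qquad\text{for all }A\subseteq B. \tag{1}$$

For these objectives the known guarantees depend strongly on the constraint. Under a cardinality constraint, greedy attains the optimal ratio $1-e^{-\gamma}$ (Das and Kempe, 2018; Harshaw et al., 2019). For general matroids, Fu et al. (2026) introduced MGPE and proved the ratio
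$$\rho_\gamma=1-\bigl(\gamma/(2-\gamma)\bigr)^{\gamma^2/(2(1-\gamma))},$$
which has order $\gamma^2\log(1/\gamma)$ for small $\gamma$. They also found that the same algorithm attains $1-e^{-\gamma}$ on uniform matroids, whereas a rank-two partition matroid can trap it below that value. Their proof for uniform matroids uses the fact that any outside element can replace any element of the current base. This leaves a structural question.

> **Q1.** On which matroids can MGPE, or any efficient algorithm, approach the ratio $1-e^{-\gamma}$?

The trap has blocks of capacity one. Diversity constraints usually allow several items per group, which suggests a quantitative version.

> **Q2.** How large must the capacities be, in terms of $\gamma$, before the cardinality ratio is nearly recovered?

### 1.1 Our Results

We write ratios as $1-e^{-\gamma\theta}$, so that $\theta=1$ is the cardinality ratio. Let $\nu(A)=|A|-r(A)$ be the nullity function of a matroid $\mathcal M$ with polytope $P(\mathcal M)$. Define the *defect*
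$$\delta(\mathcal M)=\sup_{0\ne x\in P(\mathcal M)}\frac{\mathbb E_{R\sim x}[\nu(R)]}{\sum_e x_e},$$
where $R\sim x$ contains each $e$ independently with probability $x_e$. The number $1-\delta(\mathcal M)$ is the correlation gap of the rank function. It is also the best balance of a contention resolution scheme (Chekuri et al., 2014; Husić et al., 2022).

Our first result applies to every matroid.

**Theorem 1.** *Let $\mathcal M$ have defect $\delta$, let $f$ be monotone and $\gamma$-weakly submodular, and let $\varepsilon\in(0,1)$. Then MGPE returns a base with $\mathbb E f(S_{\rm out})\ge(1-e^{-\gamma\theta}-\varepsilon)\,\mathrm{OPT}$, where*
$$\theta\ge 1-O\Bigl(\bigl(\delta\ln(2/\delta)/\gamma\bigr)^{1/3}\Bigr).$$

The algorithm needs neither $\gamma$ nor $\delta$. For example, it approaches $1-e^{-\gamma}$ on laminar matroids with large capacities and on paving matroids of large rank.

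A converse must concern classes of matroids: a single rank-one matroid is trivial to optimize over, although its defect can be close to $1/e$. Let $P$ be an integer polymatroid on a finite set of *types*. In a *$P$-matroid*, every element has a type, and a set is independent when its vector of type counts lies in $P$. Let $\mathfrak M(P)$ be the class of direct sums of $P$-matroids, and let $\delta(P)$ be the supremum of their defects. For instance, $\mathfrak M([0,c])$ consists of the partition matroids of capacity $c$.

**Theorem 2.** *For every $P$, $\gamma\in(0,1)$ and $\eta>0$, no randomized algorithm making $2^{o(n)}$ value queries on $n$ elements has ratio $1-e^{-\gamma\theta}+\eta$ on $\mathfrak M(P)$, where*
$$\theta=1-\frac{1-\gamma}{1+\gamma}\,\delta(P).$$

Queries to dependent sets are allowed here. Together, the two theorems answer Q1.

**Corollary 3.** *Fix $\gamma\in(0,1)$ and integer polymatroids $P_1,P_2,\dots$. As $j\to\infty$, the following are equivalent:*

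1. *$\delta(P_j)\to0$;*
2. *MGPE, with sampled derivatives, can achieve ratio $1-e^{-\gamma}-o(1)$ on $\mathfrak M(P_j)$;*
3. *some algorithm making $2^{o(n)}$ queries achieves ratio $1-e^{-\gamma}-o(1)$ on $\mathfrak M(P_j)$.*

Condition 1 does not involve $\gamma$, so the same classes are easy for every $\gamma<1$.

Our next result answers Q2. The *$c$-fold union* of a matroid has as its independent sets the unions of $c$ independent sets of that matroid. Partition matroids of capacity $c$ are examples.

**Theorem 4.** *(i) On every $c$-fold union, and on every partition matroid with capacities at least $c$, the guarantee of Theorem 1 holds with*
$$\theta\ge\max\Bigl\{1-4\pi\sqrt{\tfrac{\ln(2c/\gamma)}{c}},\ \frac{\gamma^{1/c}}{2c+2}\Bigr\}.$$
*(ii) For $\gamma\le1/2$ and partition matroids of capacity $c$, the impossibility of Theorem 2 holds with*
$$\theta=\min\Bigl\{\max\Bigl\{\tfrac12,\ 1-\tfrac1{10}\sqrt{\tfrac{\ln(1/\gamma)}{c}}\Bigr\},\ 5\gamma^{1/(c+1)}\Bigr\}.$$

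Thus, for small $\gamma$, a constant fraction of $1-e^{-\gamma}$ becomes attainable at $c=\Theta(\log(1/\gamma))$. For $\gamma\le\eta\le1/10$, a $(1-\eta)$ fraction becomes attainable at $c=\Theta(\eta^{-2}\log(1/\gamma))$. For every fixed $c\ge2$, the ratio $\Omega(\gamma^{1+1/c})$ already improves the order of $\rho_\gamma$.

Our last result concerns the online problem.

**Theorem 5.** *Let $f_1,\dots,f_T$ be an oblivious sequence of monotone $\gamma$-weakly submodular functions with values in $[0,1]$, and let $\mathcal M$ have rank $k$. Given $\gamma$ and either $\delta$ or $c$, a full-information algorithm attains the ratio of Theorem 1 or Theorem 4(i), respectively, with regret $O(k\sqrt{T\log(en/k)})$. It runs in expected polynomial time per round.*

### 1.2 Related Work

Table 1 summarizes the bounds.

**Table 1.** Bounds on $\theta$ in the ratio $1-e^{-\gamma\theta}$. The last row is for $\gamma\le 1/2$ and $c\ge\ln(1/\gamma)$.

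| Source | Constraint | Achievable | Cannot be beaten |
|---|---|---|---|
| Das and Kempe; Harshaw et al. | Cardinality | $1$ | $1$ |
| Fu et al. | Any matroid | $\frac{\gamma}{2(1-\gamma)}\ln\frac{2-\gamma}{\gamma}$ | |
| **Theorems 1 and 2** | $\mathfrak M(P)$, defect $\delta$ | $1-\widetilde O((\delta/\gamma)^{1/3})$ | $1-\frac{1-\gamma}{1+\gamma}\delta$ |
| **Theorem 4** | $c$-fold unions | $1-O\bigl(\sqrt{\ln(c/\gamma)/c}\bigr)$ | $1-\Omega\bigl(\sqrt{\ln(1/\gamma)/c}\bigr)$ |

**Weakly submodular maximization.** Chen et al. (2018) proved the ratio $(1+1/\gamma)^{-2}$ for general matroids. Standard greedy has no constant ratio there (Ward and Feldman, 2026; Zhang et al., 2026). The closest work is Fu et al. (2026), whose algorithm and potential function we use unchanged. Both build on the Poisson process of Ganz Rozenman et al. (2026).

**Correlation gaps.** Husić et al. (2022) bounded the correlation gap in terms of rank and girth, and Chekuri et al. (2024) studied it for matroid unions. For prophet inequalities, Alon et al. (2024) showed that unions behave like uniform matroids while matroids of large girth need not. Theorem 4 and Proposition 18 give the same contrast for our problem.

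The usual analysis of contention resolution needs submodularity. For example, $1-(1-|A|/n)^\gamma$ satisfies (1), yet deleting a $\delta$ fraction of the ground set costs $\delta^\gamma$. We use the defect only to analyze exchanges.

**Oracle lower bounds.** Our hard instances hide an optimum among many copies of a small constraint, as in Vondrák (2013). The term that rewards the hidden set adapts the idea of Harshaw et al. (2019). The convexity argument in Lemma 14 is that of Dughmi et al. (2011).

## 2 Preliminaries

### 2.1 Notation

The ground set $U$ has $n$ elements. We write $f(e\mid A)=f(A+e)-f(A)$, $|x|=\sum_e x_e$ and $y_+=\max\{y,0\}$. All objectives are monotone, vanish at $\varnothing$ and satisfy (1). The multilinear extension is $F(x)=\mathbb E_{R\sim x}f(R)$.

The vector $\mathrm{Poi}(x)$ has independent Poisson coordinates with means $x_e$. For a function of integer vectors, $\Delta_e$ is the forward difference in coordinate $e$.

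### 2.2 Matroids and Polymatroids

Let $S$ be a base of a rank-$k$ matroid. For $i\in S$, let $\mathcal C_S(i)$ be the set of $j$ such that $S-i+j$ is a base. It contains $i$. The *partners* of $o\notin S$ are
$$N_S(o)=\{i\in S:o\in\mathcal C_S(i)\},$$
so $N_S(o)+o$ is the fundamental circuit of $o$.

We use three classical facts (see Schrijver, 2003).

- (Brualdi) For bases $S,O$ there is a bijection $h:S\to O$ that fixes $S\cap O$ pointwise and has $h(i)\in\mathcal C_S(i)$.
- (Edmonds) A set $I$ is independent in the $c$-fold union of a matroid with rank function $r_0$ if and only if $|A|\le c\,r_0(A)$ for all $A\subseteq I$.
- (Edmonds) Let $P=\{x\ge0:x(T)\le r_P(T)\text{ for all }T\}$ be an integer polymatroid. Its vertices are integral and satisfy $|x|=r_P(\operatorname{supp}x)$. In a $P$-matroid, a set with count vector $z$ has nullity $\nu_P(z)=\max_T\bigl(z(T)-r_P(T)\bigr)$.

We always assume $P\neq\{0\}$.

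### 2.3 Poisson Exchange

A *Poisson exchange process* maintains a base $A(\tau)$ for $\tau\in[\varepsilon,1]$. It starts from any base and is driven by a clock of rate $k/\tau$. When the clock rings in state $S$, a uniformly random $i\in S$ is replaced by $j\in\mathcal C_S(i)$ with probability $Q_{S,\tau}(i,j)$. The output is $A(1)$.

MGPE is the process that chooses $j$ to maximize $\nabla_jF(\tau\mathbf 1_{S-i})$.

**Lemma 6** (Fu et al., 2026). *The function $\Phi(\tau)=\mathbb E F(\tau\mathbf 1_{A(\tau)})$ is absolutely continuous. For almost every $\tau$, with $S=A(\tau)$,*
$$\Phi'(\tau)=\mathbb E\sum_{i\in S}\sum_j Q_{S,\tau}(i,j)\,\nabla_jF(\tau\mathbf 1_{S-i}).$$

Indeed, between rings the value grows at rate $\sum_{i\in S}\nabla_iF(\tau\mathbf 1_{S-i})$. Each $i$ is replaced at rate $1/\tau$, and replacing it by $j$ adds $\tau(\nabla_jF-\nabla_iF)(\tau\mathbf 1_{S-i})$.

## 3 Maximum-Gain Poisson Exchange with Many Partners

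This section establishes Theorems 1 and 4(i). The lemmas are proved in Appendix A.

### 3.1 State-Conditioned Analysis

Fix a base $S$ and a time $\tau\in(0,1)$. Put
$$g_j=\mathbb E_{R\sim\tau\mathbf 1_S}f(j\mid R),\qquad G_i=\max_{j\in\mathcal C_S(i)}\nabla_jF(\tau\mathbf 1_{S-i}). \tag{2}$$
Weak submodularity bounds $\sum_{o\in O}g_o$ from below for every base $O$, while MGPE gains at rate $\sum_iG_i$.

Fu et al. compare $g_o$ with the gain of one partner, which costs a factor of order $1/\gamma$. We show that this cost disappears when one averages over many partners. For integers $d\ge1$, define
$$\xi_d=4\sqrt{\frac{\ln(2d/\gamma)}{(1-\tau)d}},\qquad w_d=\max\Bigl\{1-\xi_d,\ \frac1{d(1-\tau)+(d+1)\tau^d/\gamma}\Bigr\}.$$
The sequence $\xi_d$ is nonincreasing, and $w_1\ge\gamma/2$.

**Lemma 7.** *There are explicit $\alpha_d\in[0,1]$, depending only on $d,\tau,\gamma$, such that for every $o\notin S$ and every $D\subseteq N_S(o)$ of size $d\geq 1$,*
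$$w_d\,g_o\le\frac1d\sum_{i\in D}\Bigl(\alpha_d\nabla_oF(\tau\mathbf 1_{S-i})+(1-\alpha_d)\nabla_iF(\tau\mathbf 1_{S-i})\Bigr).$$

For $i\in S$ we have $g_i=(1-\tau)\nabla_iF(\tau\mathbf 1_{S-i})$. The vectors in (2) therefore satisfy
$$w_{|D|}\,g_o\le\frac1{|D|}\sum_{i\in D}G_i\quad(o\notin S,\ \varnothing\ne D\subseteq N_S(o)),\qquad g_i\le(1-\tau)G_i\quad(i\in S). \tag{3}$$
From here on, the comparison of $g$ with $G$ uses only (3).

**Definition 8.** A piecewise continuous function $\kappa:(0,1)\to[0,1]$ is a *drift rate* for $\mathcal M$ if
$$\kappa(\tau)\sum_{o\in O}g_o\le\sum_{i\in S}G_i$$
for all bases $S,O$, all $\tau$, and all nonnegative vectors $g,G$ satisfying (3).

**Lemma 9.** *If $\kappa$ is a drift rate and $\theta=\int_0^1\kappa$, then MGPE has ratio at least $1-e^{-\gamma\theta}-\varepsilon$. It can be implemented with $\mathrm{poly}(n,1/\varepsilon)$ value queries at a further loss of $2\varepsilon$.*

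### 3.2 Matroids of Small Defect

Suppose that many valuable elements of $O$ have few partners of small gain. Then a random set that keeps most of $S$ and adds a little of $O$ has large nullity. A small defect rules this out.

**Lemma 10.** *If $\mathcal M$ has defect $\delta$, then $(1-3\xi_q-2q\delta/\gamma)_+$ is a drift rate for every integer $q\ge1$.*

*Proof of Theorem 1.* Since $\int_0^1(1-\tau)^{-1/2}d\tau=2$, Lemmas 9 and 10 give
$$\theta\ge1-24\sqrt{\ln(2q/\gamma)/q}-2q\delta/\gamma.$$
If $\delta=0$, let $q\to\infty$. If $\delta>\gamma$, the claim is vacuous. Otherwise put $\ell=\ln(2/\delta)$ and $q=\lceil(\gamma/\delta)^{2/3}\ell^{1/3}\rceil$. Then $\ln(2q/\gamma)=O(\ell)$, and both losses are $O((\delta\ell/\gamma)^{1/3})$. ∎

Standard tail estimates supply the examples mentioned in the introduction.

**Proposition 11.** *A paving matroid of rank $k\geq 1$ has defect at most $2/\sqrt k$. A laminar matroid with capacities at least $c\ge2$ has defect at most $(1+\sqrt{\ln c})/\sqrt c$.*

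### 3.3 Matroid Unions

Call $\mathcal M$ *$c$-blocked* if every base $S$ contains disjoint blocks, each of size at least $c$, such that every $N_S(o)$ is a union of blocks.

**Lemma 12.** *Every $c$-fold union, and every partition matroid with capacities at least $c$, is $c$-blocked.*

**Lemma 13.** *For a $c$-blocked matroid, both of the following are drift rates:*
$$\Bigl(1-4\sqrt{\frac{\ln(2c/\gamma)}{\tau(1-\tau)c}}\Bigr)_+\qquad\text{and}\qquad\frac{\mathbf 1\{\tau^c\le\gamma\}}{2c+2}.$$

Theorem 4(i) follows from Lemmas 9, 12 and 13, because $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$.

## 4 Limitations of Value-Oracle Algorithms

We now show that a large defect obstructs every algorithm. Proofs are in Appendix B.

### 4.1 A Barrier from Poisson Nullity

Let $\psi(x)=\mathbb E\,\nu_P(\mathrm{Poi}(x))$.

**Lemma 14.** *The function $\psi$ is convex, and some nonzero vertex $x$ of $P$ satisfies $\psi(x)/|x|\ge\delta(P)$.*

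Fix a nonzero integer point $x\in P$ with $|x|=r_P(\operatorname{supp}x)$, and put $\phi(t)=\psi(tx)/|x|$. Then $\phi$ is convex, $\phi(0)=0$, and
$$\phi'(t)=\frac1{|x|}\sum_ex_e\,\mathbb E\,\Delta_e\nu_P(\mathrm{Poi}(tx))\in(0,1)\qquad(t>0).$$
The bounds are strict because, for $e\in\operatorname{supp}x$, the difference $\Delta_e\nu_P(z)$ is $0$ at $z=0$ and is $1$ when $z_e$ is large.

**Theorem 15.** *Let $\gamma\in(0,1)$, and let $\theta\in(0,1)$ be the unique solution of*
$$\theta+\frac{1-\gamma}{2\gamma}\,\phi(\theta)=1. \tag{4}$$
*For every $\eta>0$, no randomized algorithm making $2^{o(n)}$ value queries has ratio $1-e^{-\gamma\theta}+\eta$ on $\mathfrak M(P)$.*

Substituting $\phi(\theta)\ge\phi(1)-(1-\theta)$ into (4) gives
$$\theta\le1-\frac{1-\gamma}{1+\gamma}\,\phi(1). \tag{5}$$
With Lemma 14, this proves Theorem 2. Theorem 4(ii) follows by estimating $\phi$ for $P=[0,c]$ (Appendix B.5).

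### 4.2 The Hard Instances

Fix $\gamma'\in(\gamma,1)$, and let $\theta'$ solve (4) with $\gamma'$ in place of $\gamma$. Set
$$C=\frac{1-\gamma'}{2\gamma'},\qquad a=\frac1{1+C\phi'(\theta')},\qquad b=1-a,\qquad L=Ca.$$
Since $b=L\phi'(\theta')$ and $\phi$ is convex,
$$0<b<L,\qquad 1+\frac{2L}a=\frac1{\gamma'},\qquad\max_{t\ge0}\bigl(bt-L\phi(t)\bigr)=\theta'-a. \tag{6}$$

Take the direct sum of $m$ $P$-matroids, each with $N\ge|x|$ elements of every type in $\operatorname{supp}x$ and no other elements. Types in different summands are regarded as distinct. The rank is $k=m|x|$, and every set with count vector $X=(x,\dots,x)$ is a base. We let $m\to\infty$ with all other parameters fixed.

The first ingredient is a function of count vectors. It is at most about $\theta'$ on independent sets, although its slope in direction $X$ is at least one everywhere.

**Lemma 16.** *For large $m$, there is a function $u$ with $u(0)=0$ such that:*

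1. *$a/k\le\Delta_eu(z)\le(a+L)/k$ for all $e$ and $z$;*
2. *$\sum_eX_e\Delta_eu(z)\ge1$ for all $z$;*
3. *$u(z)\le\theta'+o(1)$, uniformly over count vectors $z$ of independent sets.*

The second ingredient plants a base $O$ with count vector $X$. Fix $0<\varepsilon<\min\{b,1/6\}$, and put $j_0=\lceil\varepsilon k\rceil$ and $K=k+j_0$. Viewing $u$ as a set function, define
$$H(A)=u(A)+\sum_{j_0\le i<|A\cap O|}\Bigl(\frac1{K-i}-\frac ak\Bigr),\qquad f_O(A)=1-e^{-\gamma'\min\{H(A),\Lambda\}},$$
where $\Lambda=\ln(1/(2\varepsilon))$.

**Lemma 17.** *For large $m$, the function $f_O$ is monotone and $\gamma$-weakly submodular, and $f_O(O)=1-(2\varepsilon)^{\gamma'}$.*

When $O$ is random, an algorithm is very unlikely to see the planted term, so its value is limited by Lemma 16(3). The same barrier shows that excluding short circuits does not suffice.

**Proposition 18.** *For every $\ell$, the impossibility of Theorem 2 holds on matroids of girth greater than $\ell$, with $\theta=1-\frac{1-\gamma}{3(1+\gamma)}$.*

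## 5 Online Subset Selection over Matroids

In round $t$, the learner chooses a base $S_t$ and then receives a value oracle for $f_t$. Its regret at ratio $\rho$ is
$$\rho\max_O\sum_tf_t(O)-\sum_t\mathbb Ef_t(S_t).$$
Following Wan and Zhang (2026) and Fu et al. (2026), we steer the exchanges by a fractional point. Because (3) is linear, duality provides an exchange rule that does not depend on the objective.

**Lemma 19.** *Let $\kappa$ be a drift rate. Given $S$, $\tau$ and $x\in P(\mathcal M)$, a linear program of polynomial size yields exchange probabilities $Q^x_{S,\tau}$ such that every objective satisfies*
$$\sum_{i\in S}\sum_jQ^x_{S,\tau}(i,j)\nabla_jF(\tau\mathbf 1_{S-i})\ge\kappa(\tau)\langle x,g\rangle,$$
*with $g$ as in (2).*

Put $\omega(\tau)=\exp(-\gamma\int_\tau^1\kappa)$. The algorithm maintains one online linear learner over $P(\mathcal M)$ and proceeds as follows in round $t$.

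1. Obtain $x_t$ from the linear learner.
2. Run the Poisson exchange process with probabilities $Q^{x_t}$, and play $S_t=A(1)$.
3. Draw $\tau$ uniformly from $[\varepsilon,1]$, and draw $R\sim\tau\mathbf 1_{A(\tau)}$.
4. Give the linear learner the reward vector $\tilde g_t(j)=(1-\varepsilon)\,\omega(\tau)\kappa(\tau)f_t(j\mid R)$.

Appendix C shows that this algorithm proves Theorem 5.

## 6 Conclusion

Among the classes $\mathfrak M(P)$, the correlation gap decides when weakly submodular maximization approaches the cardinality ratio. Whenever any efficient algorithm approaches it, MGPE does too. For matroid unions, the required capacity is logarithmic in $1/\gamma$.

The rates are not fully determined. For fixed $\gamma$, the loss $1-\theta$ lies between $\Omega(\delta)$ and $\widetilde O(\delta^{1/3})$. For unions, our bounds differ by a factor $c$ inside a logarithm, and by $1/c$ against $1/(c+1)$ in the exponent. We have not optimized the constants.

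## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 7

Draw $R_0\sim\tau\mathbf 1_{S\setminus D}$ and an independent uniform ordering $i_1,\dots,i_d$ of $D$. Let $R_j=R_0\cup\{i_1,\dots,i_j\}$, and put
$$p_j=\mathbb Ef(o\mid R_j)\quad(j\le d),\qquad m_j=\mathbb Ef(i_{j+1}\mid R_j)\quad(j<d).$$
Apply (1) to $R_l\subseteq R_j+o$. By monotonicity and the symmetry of the ordering,
$$\gamma p_j\le p_l+(j-l)m_l\le p_l+d\,m_l\qquad(l\le j,\ l<d). \tag{7}$$

Let $J\sim\mathrm{Bin}(d,\tau)$ and $J'\sim\mathrm{Bin}(d-1,\tau)$. Then $g_o=\mathbb Ep_J$, while
$$\bar p:=\mathbb Ep_{J'}=\frac1d\sum_{i\in D}\nabla_oF(\tau\mathbf 1_{S-i}),\qquad\bar m:=\mathbb Em_{J'}=\frac1d\sum_{i\in D}\nabla_iF(\tau\mathbf 1_{S-i}).$$
For $j<d$,
$$\Pr[J=j]=\frac{d(1-\tau)}{d-j}\Pr[J'=j]. \tag{8}$$
It suffices to bound $g_o$ by a nonnegative combination of $\bar p$ and $\bar m$ whose coefficients sum to at most $1/w_d$. Normalizing the coefficients then gives $\alpha_d$. We treat the two terms in the definition of $w_d$ separately.

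*The second term.* Averaging (7) over $l=J'$ gives $\gamma p_d\le\bar p+d\bar m$. With (8),
$$g_o\le d(1-\tau)\bar p+\frac{\tau^d}\gamma(\bar p+d\bar m),$$
as required.

*The first term.* We may assume $\xi:=\xi_d<1$. Call $j$ *low* if $d-j\ge(1-\xi/2)d(1-\tau)$, and *high* otherwise. The Chernoff bound for $d-J$ gives
$$\zeta:=\Pr[J\text{ high}]\le e^{-\xi^2d(1-\tau)/8}=\frac{\gamma^2}{4d^2}.$$
Since $J$ stochastically dominates $J'$, we have $\Pr[J'\text{ low}]\ge1-\zeta$. For high $j$, averaging (7) over the low values of $J'$ gives $\gamma(1-\zeta)p_j\le\bar p+d\bar m$. Using (8) for low $j$, we obtain
$$g_o\le\frac{\bar p}{1-\xi/2}+\frac{\zeta}{\gamma(1-\zeta)}(\bar p+d\bar m).$$
Now $\frac{(d+1)\zeta}{\gamma(1-\zeta)}\le\frac2{3d}\le\frac\xi2$. The coefficients therefore sum to at most $\frac1{1-\xi/2}+\frac\xi2\le\frac1{1-\xi}$. ∎

### A.2 Proof of Lemma 9

For any base $O$, (1) and monotonicity give
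$$\sum_{o\in O}g_o\ge\gamma\bigl(f(O)-F(\tau\mathbf 1_S)\bigr). \tag{9}$$
Take $O$ optimal. Lemma 6 and Definition 8 imply $\Phi'\ge\gamma\kappa\,(f(O)-\Phi)$.

With $\omega(\tau)=\exp(-\gamma\int_\tau^1\kappa)$, the function $\omega\cdot(\Phi-f(O))$ is therefore nondecreasing. Hence $\Phi(1)\ge(1-\omega(\varepsilon))f(O)$. Since $\omega'\le1$, we have $\omega(\varepsilon)\le e^{-\gamma\theta}+\varepsilon$.

For the implementation, estimate each $\nabla_jF(\tau\mathbf 1_{S-i})$ from $s=\lceil nk^2/\varepsilon^2\rceil$ samples, and choose the largest estimate. Every sample lies in $[0,\mathrm{OPT}]$, because $S-i+j$ is independent. The expected largest error is thus at most $\sqrt{n/(4s)}\,\mathrm{OPT}$.

The chosen element has expected gain at least $G_i-\varepsilon\,\mathrm{OPT}/k$, so the bound on $\Phi'$ loses at most $\varepsilon\,\mathrm{OPT}$. Stopping after $k\ln(1/\varepsilon)/\varepsilon$ exchanges loses at most another $\varepsilon\,\mathrm{OPT}$, by Markov's inequality. ∎

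### A.3 Proof of Lemma 10

Form a random set $T$ by including elements independently, with probability

- $1-1/q$ on $S\setminus O$;
- $1-\tau/q$ on $S\cap O$;
- $1/q$ on $O\setminus S$.

Its marginal vector is at most $(1-1/q)\mathbf 1_S+\mathbf 1_O/q$, so it lies in $P(\mathcal M)$. For $o\in O\setminus S$, let
$$\mu_o=\min\{G_i:i\in N_S(o)\setminus T\},$$
with $\min\varnothing=\infty$. This variable is independent of the event $o\in T$.

*Step 1: one threshold.* For $\lambda>0$, put
$$X_\lambda=\{o\in O\setminus S:g_o>\lambda\},\qquad Y_\lambda=\{i\in S:G_i>\lambda\},\qquad W_\lambda=Y_{\gamma\lambda/2}\supseteq Y_\lambda.$$
By (3) and $w_1\ge\gamma/2$, every partner of an element of $X_\lambda$ lies in $W_\lambda$. So $X_\lambda\cup W_\lambda$ has rank $|W_\lambda|$. The marginals of $T_\lambda=T\cap(X_\lambda\cup W_\lambda)$ therefore sum to at most $|W_\lambda|$, and
$$\mathbb E\,\nu(T_\lambda)\le\delta|W_\lambda|.$$

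If $o\in X_\lambda\cap T$ and $\mu_o>\lambda$, then all partners of $o$ lie in $(T\cap W_\lambda)\cup Y_\lambda$. That subset of $S$ then spans $o$. Deleting one element lowers nullity by at most one, so
$$\nu(T_\lambda)\ge\nu(T_\lambda\cup Y_\lambda)-|Y_\lambda\setminus T|\ge\bigl|\{o\in X_\lambda\cap T:\mu_o>\lambda\}\bigr|-|Y_\lambda\setminus T|.$$

*Step 2: all thresholds.* Take expectations, integrate over $\lambda>0$, and multiply by $q$. This gives
$$\sum_{o\in O\setminus S}\mathbb E\min\{g_o,\mu_o\}\le\sum_{i\in S\setminus O}G_i+\tau\sum_{i\in S\cap O}G_i+\frac{2q\delta}\gamma\sum_{i\in S}G_i. \tag{10}$$

*Step 3: the left side.* Order $N_S(o)$ by nondecreasing $G_i$. Let $\Gamma$ be the position of the first partner missing from $T$. If none is missing, put $\Gamma=\infty$ and $\xi_\infty=0$.

Applying (3) to the first $\Gamma$ partners shows $\min\{g_o,\mu_o\}\ge(1-\xi_\Gamma)g_o$. Moreover, $\Pr[\Gamma=d]\le1/q$ for every finite $d$, and $\xi_d\le\xi_q\sqrt{q/d}$ for $d\le q$. Consequently
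$$\mathbb E\xi_\Gamma\le\frac1q\sum_{d\le q}\xi_d+\xi_q\le3\xi_q.$$
Substitute this into (10), and add the inequalities $g_i\le(1-\tau)G_i$ for $i\in S\cap O$. We obtain
$$(1-3\xi_q)\sum_{o\in O}g_o\le\Bigl(1+\frac{2q\delta}\gamma\Bigr)\sum_{i\in S}G_i.$$
The lemma follows from $(1-y)/(1+y')\ge1-y-y'$ for $y,y'\ge0$. ∎

### A.4 Proof of Proposition 11

In a paving matroid, every set of size at most $k-1$ is independent, so $\nu(A)\le(|A|-k+1)_+$. A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean. Also, $\mu\mapsto\mathbb E(\mathrm{Poi}(\mu)-k+1)_+$ is convex and vanishes at zero. Since $|x|\le k$,
$$\mathbb E\nu(R)\le\frac{|x|}k\,\mathbb E(\mathrm{Poi}(k)-k+1)_+\le|x|\,\frac{1+\sqrt k}k.$$

For a laminar matroid, obtain $R'$ by deleting each element of $R$ with probability $\xi=\sqrt{\ln c/c}$. Then delete every element lying in a set whose capacity $R'$ exceeds. What remains is independent.

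Fix $e$, and let $A_1\subset A_2\subset\cdots$ be the laminar sets containing it, with capacities $c_l\ge c$. Put $N_l=|R'\cap(A_l-e)|$, so that $\mathbb EN_l\le(1-\xi)c_l$. The sequence
$$(1-\xi)^{-N_l}\exp\bigl(-\xi\,\mathbb EN_l/(1-\xi)\bigr)$$
is a nonnegative supermartingale with mean at most one. If $N_l\ge c_l$, its value is at least $e^{c\xi^2/2}=\sqrt c$.

By the maximal inequality, given $e\in R'$, the second step deletes $e$ with probability at most $1/\sqrt c$. Hence $\delta\le\xi+1/\sqrt c$. ∎

### A.5 Proof of Lemma 12

For a partition matroid, take as blocks the intersections of $S$ with the parts that it fills to capacity.

For a $c$-fold union, call $A\subseteq S$ *tight* if $|A|=c\,r_0(A)$. By submodularity, tight sets are closed under union and intersection.

Each $N=N_S(o)$ is tight. Indeed, $N+o$ is a minimal dependent set, so
$$|N|+1>c\,r_0(N+o)\ge c\,r_0(N)\ge|N|.$$

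Group the elements of $\bigcup_oN_S(o)$ according to which sets $N_S(o)$ contain them. The group of $i$ is $A\setminus(A\cap B)$, where $A$ is the intersection of the sets containing $i$ and $B$ is the union of the others. Both $A$ and $A\cap B$ are tight. The size of each group is therefore a positive multiple of $c$. ∎

### A.6 Proof of Lemma 13

Let $h:S\to O$ be a Brualdi bijection. An element $i$ in no block has $h(i)=i$, and so $g_{h(i)}\le G_i$. It remains to prove, for each block $B$, that
$$\kappa\sum_{i\in B}g_{h(i)}\le G(B):=\sum_{i\in B}G_i.$$
Put $Z=B\setminus O$. For $z\in Z$ we have $z\in N_S(h(z))$, and hence $B\subseteq N_S(h(z))$. The other elements of $B$ are fixed by $h$, and contribute at most $(1-\tau)G(B\setminus Z)$ to the sum.

Write the first rate as $\kappa=(1-\bar\xi)_+$. Every integer $d\ge\tau c$ has $\xi_d\le\xi_{\lceil\tau c\rceil}\le\bar\xi$, so $w_d\geq\kappa$. There are two cases.

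- If $|Z|\ge\tau|B|$, use (3) with $D=Z$. This gives $\kappa\sum_{z\in Z}g_{h(z)}\le G(Z)$.
- If $|Z|<\tau|B|$, use (3) with $D=B$. This gives $\kappa\sum_{z\in Z}g_{h(z)}\le\tau G(B)$.

In both cases the total is at most $G(B)$.

For the second rate, let $\tau^c\le\gamma$, so that $1/w_c\le2c+1$. Averaging (3) over the $c$-subsets of $B$ gives $g_{h(z)}\le(2c+1)G(B)/|B|$ for $z\in Z$. Thus $\sum_{i\in B}g_{h(i)}\le(2c+2)G(B)$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 14

Differentiating the Poisson probabilities gives $\partial_i\partial_j\psi(x)=\mathbb E\,\Delta_i\Delta_j\nu_P(\mathrm{Poi}(x))$.

Fix $z$. In a $P$-matroid with enough elements of each type, contract a set with count vector $z$. Then $\Delta_i\Delta_j\nu_P(z)=1$ if two distinct remaining elements of types $i$ and $j$ are parallel nonloops, and it is $0$ otherwise. This relation on types is symmetric and transitive. The matrix therefore consists of disjoint all-ones diagonal blocks and zeros, so it is positive semidefinite. Hence $\psi$ is convex.

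Let $\delta^*$ be the maximum of $\psi(x)/|x|$ over nonzero vertices. By convexity, $\psi(x)\le\delta^*|x|$ on all of $P$.

Let $y$ lie in the polytope of a $P$-matroid, and let $x\in P$ be its vector of type sums. The function $\nu_P$ is convex. Replacing the Bernoulli indicators of $R\sim y$, one at a time, by Poisson variables with the same means cannot decrease the expected nullity. So $\mathbb E\nu(R)\le\psi(x)\le\delta^*|y|$. Nullity adds over direct sums, and thus $\delta(P)\le\delta^*$. ∎

### B.2 Proof of Lemma 16

Write $\nu(z)$ for the sum of $\nu_P$ over the $m$ summands. Then $0\le\Delta_e\nu\le1$ and $\nu(z)\ge|z|-k$. Let $Z_t=\mathrm{Poi}(tX)$ and $\lambda=L/\sqrt k$. Define
$$y_t(z)=\mathbb E\,e^{-\lambda\nu(z+Z_t)},\qquad W(z)=\int_0^\infty e^{b\sqrt k\,t}\,y_t(z)\,dt,\qquad u(z)=\frac{a|z|}k-\frac1{\sqrt k}\ln\frac{W(z)}{W(0)}.$$
Since $|Z_t|$ is Poisson with mean $kt$, we have $y_t(z)\le\exp(\lambda k-kt(1-e^{-\lambda}))$. As $b<L$, for large $k$ this implies
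$$e^{b\sqrt k\,t}y_t(z)\le\exp\bigl(\sqrt k\,(L-(L-b)t/2)\bigr). \tag{11}$$
In particular, $W$ is finite.

*Property 1.* Increasing one coordinate of $z$ by one multiplies every $y_t(z)$ by a factor in $[e^{-\lambda},1]$. The same then holds for $W(z)$.

*Property 2.* We have $\partial_ty_t=\sum_eX_e\Delta_ey_t$. Integration by parts, justified by (11), gives
$$\sum_eX_e\Delta_eW=-y_0-b\sqrt k\,W\le-b\sqrt k\,W.$$
Since $-\Delta_e\ln W\ge-\Delta_eW/W$, it follows that $\sum_eX_e\Delta_eu\ge a+b=1$.

*Property 3.* Let $z$ count an independent set. Then $|z|\le k$ and $\nu(z+Z_t)\le|Z_t|$. Jensen's inequality gives $y_t(z)\ge e^{-L\sqrt k\,t}$, so $W(z)\ge1/(L\sqrt k)$.

To bound $W(0)$, put $t_0=2L/(L-b)$. By (11), the integral over $t\ge t_0$ is $O(1)$. For $t\le t_0$, use the independence of the summands and $e^{-v}\le1-v+v^2/2$ for $v\geq0$:
$$y_t(0)\le\exp\Bigl(-m\lambda\psi(tx)+\tfrac12m\lambda^2\,\mathbb E|\mathrm{Poi}(t_0x)|^2\Bigr)=\exp\bigl(-L\sqrt k\,\phi(t)+O(1)\bigr).$$
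By (6), which also shows $\theta'-a\ge0$, we get $W(0)=O(e^{\sqrt k(\theta'-a)})$. Therefore
$$u(z)\le a+(\theta'-a)+O(\ln k/\sqrt k).\qquad∎$$

### B.3 Proof of Lemma 17

Every term in the planted sum is nonnegative. All marginals of $H$ therefore lie between $a/k$ and $(a+L)/k+1/j_0$. In particular, $f_O$ is monotone. For large $k$,
$$H(O)\ge\sum_{l=j_0+1}^k\frac1l\ge\Lambda,$$
which gives the value of $f_O(O)$. Since $\varepsilon<b$, we also have $aK\le k$ for large $k$.

Fix $A\subseteq B$, and put
$$j=|A\cap O|,\qquad O'=(B\setminus A)\cap O,\qquad s=\frac{|O'|}{K-j}<1,$$
$$\sigma=\sum_{e\in B\setminus A}H(e\mid A),\qquad\sigma_O=\sum_{e\in O'}H(e\mid A).$$
We claim that, whenever $\sigma<1$,
$$\gamma'\bigl(H(B)-H(A)\bigr)\le-\ln(1-\sigma). \tag{12}$$

*Step 1: the joint gain.* Add the elements of $B\setminus A$ one at a time. An element outside $O$ adds at most $a/k+L/k$. An element of $O$, added when $i$ elements of $O$ are present, adds at most $1/(K-i)+L/k$. For $i<j_0$ this uses $aK\le k$.

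Every marginal at $A$ is at least $a/k$, and $\sum_{i=j}^{j+|O'|-1}1/(K-i)\le-\ln(1-s)$. Hence
$$H(B)-H(A)\le(\sigma-\sigma_O)+\frac La\sigma-\ln(1-s). \tag{13}$$

*Step 2: comparing $s$ with $\sigma_O$.* We show that
$$-\ln(1-s)\le-\ln(1-\sigma_O)+\frac La\sigma_O. \tag{14}$$
If $j\ge j_0$, each element of $O'$ has marginal at least $1/(K-j)$. Then $\sigma_O\ge s$, and (14) follows.

Suppose that $j<j_0$, so $s\le|O'|/k$. Lemma 16(1) gives $\sigma_O\ge as$.

In Lemma 16(2), the sum has one term for each element of $O$. The terms for $O'$ add up to $\sigma_O$, and each other term is at most $(a+L)/k$. Thus $\sigma_O\ge1-(a+L)(1-s)$.

These two bounds read
$$s-\sigma_O\le bs,\qquad s-\sigma_O\le(L-b)(1-s).$$
Averaging them with weights $1-s$ and $s$ gives $s-\sigma_O\le Ls(1-s)$. Therefore
$$\ln\frac{1-\sigma_O}{1-s}\le\frac{s-\sigma_O}{1-s}\le Ls\le\frac La\sigma_O,$$
which is (14).

*Step 3: weak submodularity.* Combine (13) and (14). Both $\sigma$ and $(\sigma-\sigma_O)-\ln(1-\sigma_O)$ are at most $-\ln(1-\sigma)$. Since $1+2L/a=1/\gamma'$, we obtain (12).

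Let $\hat f=1-e^{-\gamma'H}$. Then
$$\hat f(B)-\hat f(A)\le e^{-\gamma'H(A)}\sigma,$$
by (12) if $\sigma<1$, and trivially otherwise. The marginals of $H$ tend to zero uniformly and $\gamma'>\gamma$, so for large $k$,
$$\sum_{e\in B\setminus A}\hat f(e\mid A)=e^{-\gamma'H(A)}\sum_{e\in B\setminus A}\bigl(1-e^{-\gamma'H(e\mid A)}\bigr)\ge\gamma\,e^{-\gamma'H(A)}\sigma.$$
Thus $\hat f$ satisfies (1).

Finally, $f_O$ is the minimum of $\hat f$ and a constant. Such a truncation preserves (1), because $\sum_e\min\{d_e,t\}\ge\min\{\sum_ed_e,t\}$ for nonnegative $d_e$ and $t$. ∎

### B.4 Proof of Theorem 15

Take $N=\lceil2e\Lambda|x|/(a\varepsilon)\rceil$, so that $n\le Nk=O(k)$. Choose $O$ uniformly among sets with count vector $X$. The function $f_0=1-e^{-\gamma'\min\{u,\Lambda\}}$ does not depend on $O$.

Fix $A$. If $f_O(A)\ne f_0(A)$, then $|A\cap O|>j_0$ and $u(A)<\Lambda$. The latter forces $|A|<\Lambda k/a$. Any $j_0$ given elements all lie in $O$ with probability at most $(|x|/N)^{j_0}$. A union bound over the $j_0$-subsets of $A$ gives
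$$\Pr[f_O(A)\ne f_0(A)]\le\Bigl(\frac{e\Lambda k}{aj_0}\cdot\frac{|x|}N\Bigr)^{j_0}\le2^{-\varepsilon k}.$$

Fix the random bits of an algorithm making $2^{o(n)}$ queries, and count its output as one more query. Its queries on $f_0$ do not depend on $O$. With probability $1-o(1)$, all of them receive the same answers from $f_O$, and the two runs coincide.

By Lemmas 16(3) and 17, there is therefore an $O$ on which the randomized algorithm has ratio at most
$$\frac{1-e^{-\gamma'\theta'}+o(1)}{1-(2\varepsilon)^{\gamma'}}.$$
The root $\theta'$ is continuous in $\gamma'$. Choose $\gamma'$ close to $\gamma$, then $\varepsilon$ small, and then $m$ large. The displayed ratio is then less than $1-e^{-\gamma\theta}+\eta$. ∎

### B.5 Proof of Theorem 4(ii)

Apply Theorem 15 with $P=[0,c]$ and $x=c$, so that $\phi(t)=\mathbb E(\mathrm{Poi}(ct)-c)_+/c$. A telescoping sum and Stirling's bound give
$$\phi(1)=\frac{e^{-c}c^c}{c!}\ge\frac1{e\sqrt c}.$$
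For $\gamma\le1/2$, equation (4) implies
$$\phi(\theta)\le4\gamma(1-\theta). \tag{15}$$

Keeping only the outcome $c+1$ shows $\phi(\theta)\ge\theta^{c+1}\phi(1)/(c+1)$. Hence
$$\theta^{c+1}\le8e\,c^{3/2}\gamma\le5^{c+1}\gamma.$$

For the other bound, assume $\theta\ge1/2$ and put $v=(1-\theta)\sqrt c$. Let $Y=(\mathrm{Poi}(c)-c)_+$. Then $\mathbb EY\ge\sqrt c/e$ and $\mathbb EY^2\le c$. Change the Poisson mean from $c\theta$ to $c$, and apply Jensen's inequality to the size-biased law of $Y$:
$$c\,\phi(\theta)=(\theta e^{1-\theta})^c\,\mathbb E[Y\theta^Y]\ge(\theta e^{1-\theta})^c\,\mathbb E[Y]\,\theta^{\mathbb EY^2/\mathbb EY}\ge\sqrt c\;e^{-1-v^2-2ev}.$$
The last step uses $\ln\theta\ge-(1-\theta)-(1-\theta)^2\ge-2(1-\theta)$.

With (15), this gives $1/\gamma\le4v\,e^{1+v^2+2ev}$. The right side is less than $2$ for $v\le1/10$, so $v>1/10$. Taking logarithms,
$$\ln(1/\gamma)\le4v+v^2+2ev\le100v^2.$$
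Thus $1-\theta\ge\frac1{10}\sqrt{\ln(1/\gamma)/c}$. ∎

### B.6 Proof of Proposition 18

Take $d$ types, and let $r_P(T)=|T|+\ell$ for nonempty $T$. In every member of $\mathfrak M(P)$, all sets of size at most $\ell+1$ are independent.

The point $x=(1+\ell,1,\dots,1)$ lies in $P$ and has $|x|=r_P(\operatorname{supp}x)$. Since $\nu_P(z)\ge\sum_i(z_i-1)_+-\ell$,
$$\phi(1)\ge\frac{d/e-\ell}{d+\ell}\ge\frac13$$
for large $d$. Now apply Theorem 15 and (5). ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 19

The point $x$ is dominated by a convex combination of bases. Hence $\kappa\langle x,g\rangle\le\sum_iG_i$ for all nonnegative solutions of (3). By Farkas' lemma, there are multipliers $y_{o,D},y_i\ge0$ with
$$\sum_Dw_{|D|}\,y_{o,D}\ge\kappa x_o,\qquad y_i\ge\kappa x_i,\qquad(1-\tau)y_i+\sum_o\sum_{D\ni i}\frac{y_{o,D}}{|D|}\le1 \tag{16}$$
for all $o\notin S$ and $i\in S$. Define
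$$Q(i,o)=\sum_{D\ni i}\frac{\alpha_{|D|}\,y_{o,D}}{|D|},\qquad Q(i,i)=1-\sum_{o\notin S}Q(i,o).$$
The last inequality in (16) gives
$$Q(i,i)\ge(1-\tau)y_i+\sum_o\sum_{D\ni i}\frac{(1-\alpha_{|D|})\,y_{o,D}}{|D|}\ge0.$$
Sum the inequalities of Lemma 7 with weights $y_{o,D}$. Add the identities $g_i=(1-\tau)\nabla_iF(\tau\mathbf 1_{S-i})$ with weights $y_i$. The first two inequalities in (16) then give the claim.

Both (16) and $Q$ involve the $y_{o,D}$ only through
$$Y_{o,d}=\sum_{|D|=d}y_{o,D},\qquad z_{o,d,i}=\sum_{|D|=d,\ D\ni i}y_{o,D}.$$
The base polytope of a uniform matroid is integral. These sums therefore range exactly over the solutions of
$$0\le z_{o,d,i}\le Y_{o,d},\qquad\sum_{i\in N_S(o)}z_{o,d,i}=d\,Y_{o,d}.$$
This gives a linear program with $O(nk^2)$ variables. Choosing its lexicographically first solution makes $Q$ measurable in $(\tau,x)$. ∎

### C.2 Proof of Theorem 5

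Take $\kappa$ from Lemma 10 or 13, put $\theta=\int_0^1\kappa$, and fix a base $O$. Condition on the rounds before $t$, and define $\Phi$ and $g$ for $f_t$. Lemmas 6 and 19, together with (9), give
$$\Phi'\ge\gamma\kappa\,\bigl(f_t(O)-\Phi\bigr)+\kappa\,\langle x_t-\mathbf 1_O,\mathbb Eg\rangle.$$
Multiply by $\omega$ and integrate over $[\varepsilon,1]$, as in Appendix A.2. This yields
$$\mathbb Ef_t(S_t)\ge(1-e^{-\gamma\theta}-\varepsilon)f_t(O)+\langle x_t-\mathbf 1_O,\bar g_t\rangle,\qquad\bar g_t=\int_\varepsilon^1\omega\kappa\,\mathbb Eg\,d\tau.$$

The vector $\tilde g_t$ lies in $[0,1]^U$ and has conditional mean $\bar g_t$. With such feedback, entropic mirror ascent over $P(\mathcal M)$ guarantees
$$\mathbb E\sum_{t=1}^T\langle\mathbf 1_O-x_t,\bar g_t\rangle=O\bigl(k\sqrt{T\log(en/k)}\bigr)$$
(see Fu et al., 2026, Appendix K). Summing over the rounds completes the proof. ∎
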